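# The Memory Needed by Gain-Based Stability Conditions for Single-Output Kalman Filtering with Bounded Markovian Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Shi, Xie and Johansson certify peak-covariance stability of a Kalman filter, when at most $s$ consecutive packets are lost, by finding suitable observer gains. Their condition improves if the gains may depend on the last $N$ inter-arrival times. We determine how large $N$ must be for observable single-output plants with eigenvalues $\lambda_1,\dots,\lambda_n$ of modulus at least one. If all transition probabilities of the channel are positive, then $2(s+1)N\ge\sum_i(|\lambda_i|-1)/(|\lambda_i|+1)-O(\log n)$ is necessary. In particular, the original condition can then hold only if some eigenvalue has modulus $1+O(\log n/n)$. For real eigenvalues in a fixed interval $[1,\bar\lambda]$ we find the sharp law: the worst channel requires memory $\sum_i(\lambda_i^{s+1}-1)/(\lambda_i^{s+1}+1)+o(n)$, and this memory suffices for every channel.

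## 1 Introduction

When measurements reach a Kalman filter over a lossy link, stability depends on both the plant and the loss statistics. Independent losses were studied in [1]. Huang and Dey [2] considered Markovian losses and introduced the peak covariance. Essentially exact conditions for a bounded expected covariance are known for large classes of plants and channels, see e.g. [3], and observability under losses constrained by an automaton is decidable [4].

A common way to obtain a convenient test is to bound the Kalman filter by an observer with precomputed gains. For bounded Markovian losses, Xiao, Xie and Fu [5] did this with norm estimates. Wu, Shi, Xie and Johansson [6] replaced those estimates by the exact second-moment dynamics of the observer. Their gains depend only on the length of the current run of received packets, so the natural next improvement is to let the gains remember more.

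Estimators with a finite loss history are due to Smith and Seiler [7]. Their complexity was explored numerically in [8], and related stationary and path-dependent estimators appear in [9,10]. For memoryless gains and independent losses, the limitation is the product of the unstable poles [11]. In the dual control problem, advance knowledge of the losses can change the critical loss probability [12]. To our knowledge, the amount of memory that a given plant needs has not been determined. The contributions of this paper are as follows.

1. For every observable single-output plant and every channel with positive transition probabilities, we give a lower bound on the memory in terms of the eigenvalues. For zero memory it bounds the instability that the condition of [6] can certify, and this bound is tight up to a logarithm.
2. For single-output plants with real eigenvalues in a fixed interval $[1,\bar\lambda]$, we determine the memory needed on the worst channel up to $o(n)$. The upper bound comes from explicit gains that work along every loss pattern.

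Section 2 sets up the problem, and Section 3 states and proves the results. Section 4 compares them with [6] and gives examples. Section 5 concludes.

*Notations:* $X'$ and $X^*$ are the transpose and conjugate transpose, and $\rho(\cdot)$ is the spectral radius. $\|\cdot\|$ is the Euclidean, induced or $\ell^2$ norm. Logarithms are natural. We write
$$T\triangleq s+1,\qquad \varphi(x)\triangleq\frac{\max\{x-1,0\}}{x+1}.$$
The function $\varphi(e^x)=\max\{\tanh(x/2),0\}$ is $\frac12$-Lipschitz in $x$.

## 2 Problem Setup

### 2.1 System Model

Consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{1\times n}$. The noises are white and Gaussian, independent of each other and of the Gaussian initial state, with covariances $Q\ge0$ and $R>0$. As in [6], $(A,C)$ is observable, $(A,Q^{1/2})$ is controllable, and the eigenvalues of $A$ satisfy $|\lambda_1|\ge\dots\ge|\lambda_n|\ge1$. Since the output is scalar, the observability index is $n$. Let $C^{(l)}$ be the matrix with rows $C,CA,\dots,CA^{l-1}$.

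### 2.2 Bounded Markovian Packet-loss Process

Packets arrive at times $t_j=t_{j-1}+\tau_j+1$, where $t_0=0$. The burst lengths $\tau_j\in\{0,\dots,s\}$, $s\ge1$, form a stationary ergodic Markov chain with transition matrix $\Pi=[\pi_{ij}]$. We extend the chain to all $j\in\mathbb Z$. We call $\Pi$ *positive* if all its entries are positive.

A *peak* is a time $t_j$ with $\tau_j\ge1$. The *cycle* starting at this peak consists of $l\ge1$ receptions followed by $b\in\{1,\dots,s\}$ losses. Given a memory $N\ge1$, the *label* of the cycle is $\sigma=(\tau_{j-N+1},\dots,\tau_j)$. For $N=0$ the label is $\tau_j$. Only labels of positive probability are considered. If $\sigma$ ends in $i$, then $(l,b)$ has conditional probability
$$p(\sigma;l,b)=\begin{cases}\pi_{ib},&l=1,\\ \pi_{i0}\pi_{00}^{\,l-2}\pi_{0b},&l\ge2.\end{cases}$$
The triple $(\sigma,l,b)$ determines the next label.

### 2.3 Kalman Filtering and Conditions with Memory

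Let $\gamma_k\in\{0,1\}$ indicate a reception at time $k$. The prediction covariance obeys
$$P_{k+1}=AP_kA'+Q-\gamma_kAP_kC'(CP_kC'+R)^{-1}CP_kA'.$$
The filter is *peak-covariance stable* if $\sup_j\mathbb E\|P_{\beta_j}\|<\infty$, where $\beta_j$ is the $j$th peak.

Choose real or complex gains $K^{(l)}_\sigma$ for $l<n$. For $N=0$ they must not depend on $\sigma$. For $l\ge n$, fix gains with $A^l+K^{(l)}_\sigma C^{(l)}=0$. Define
$$F(\sigma,l,b)\triangleq A^b\big(A^l+K_\sigma^{(l)}C^{(l)}\big),$$
$$\mathcal L_K(X)_{\sigma'}\triangleq\sum_{(\sigma,l,b)\to\sigma'}p(\sigma;l,b)\,F(\sigma,l,b)X_\sigma F(\sigma,l,b)^*.$$

**Definition 1.** Condition $(\mathrm H_N)$ holds if $\rho(\mathcal L_K)<1$ for some gains with memory $N$.

For $N=0$, the matrix of $\mathcal L_K$ is the matrix $H_K$ of [6]. Thus $(\mathrm H_0)$ is exactly the condition of [6, Theorem 1].

Every $(\mathrm H_N)$ implies peak-covariance stability. Indeed, by [6, Lemmas 1 and 2], the expected peak covariances, split according to label, satisfy $X^{(j+1)}\le\mathcal L_K(X^{(j)})+\text{const}$.

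Let $\Phi_k$ be the product of the matrices $F$ over $k$ consecutive cycles of the stationary cycle sequence, with later cycles on the left. For $X_\sigma=\mathbb P(\sigma)I$ we have $\sum_\sigma\operatorname{tr}\mathcal L_K^k(X)_\sigma=\mathbb E\operatorname{tr}\Phi_k\Phi_k^*$. Since $\mathcal L_K$ preserves positive semidefiniteness,
$$\rho(\mathcal L_K)<1\iff\mathbb E\|\Phi_k\|^2\text{ decays exponentially}.\tag{1}$$
In particular, $(\mathrm H_N)$ implies $(\mathrm H_{N+1})$.

For $N\ge1$, the standard Schur complement argument for mean-square detectability [13] turns $(\mathrm H_N)$ into a linear matrix inequality (LMI) with one Lyapunov matrix per label. A positive channel has $s(s+1)^{N-1}$ labels.

### 2.4 Problems of Interest

Let $N^\star(A,C,\Pi)$ be the least $N$ for which $(\mathrm H_N)$ holds. We ask which plants can have $N^\star=0$, and how $N^\star$ grows with the instability of the plant.

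## 3 Main Results

The first theorem holds for an arbitrary spectrum.

**Theorem 1.** Let $\Pi$ be positive. There is a constant $c_\Pi$, depending only on $\Pi$, such that for every single-output plant of Section 2.1, condition $(\mathrm H_N)$ implies
$$\sum_{i=1}^k\frac{|\lambda_i|-1}{|\lambda_i|+1}\le2(s+1)N+c_\Pi\log(k+1),\qquad k=1,\dots,n.$$

The second theorem gives the sharp leading term for a positive spectrum.

**Theorem 2.** Consider a single-output plant of Section 2.1 whose eigenvalues are real and at least one. Put
$$\Delta\triangleq\sum_{i=1}^n\frac{\lambda_i^{s+1}-1}{\lambda_i^{s+1}+1}.$$

(i) For every $\Pi$ and every $\varepsilon\in(0,\frac12]$,
$$N^\star\le\min\Big\{n-1,\ \Big\lceil\frac{\Delta}{1-\varepsilon}+\frac{2\log(2nT)}{\varepsilon^2}\Big\rceil\Big\}.$$
This memory is achieved by gains that do not depend on $\Pi$.

(ii) Let $\Pi$ be positive, $\bar\lambda>1$ and $\varepsilon>0$. There is $n_0=n_0(\Pi,\bar\lambda,\varepsilon)$ such that, if $n\ge n_0$ and $\lambda_1\le\bar\lambda$, then
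$$N^\star\ge\sum_{i=1}^n\varphi\big(\sqrt{\pi_{ss}}\,\lambda_i^{s+1}\big)-\varepsilon n.$$

(iii) For fixed $s$ and $\bar\lambda$, uniformly over plants with spectrum in $[1,\bar\lambda]$,
$$\max_\Pi N^\star(A,C,\Pi)=\Delta+o(n).$$

The proofs use three lemmas. Lemma 1 turns stabilizing gains into a power series that vanishes at the scaled reciprocal eigenvalues and has substantial energy in its first coefficients. Lemma 2 limits that energy when those coefficients are sparse. Lemma 3 supplies the contraction for the upper bound.

### 3.1 Supporting Definitions and Lemmas

Let $\Pi$ be positive. Condition on time $0$ being a peak, and read the inter-arrival times backwards as the *gaps* $g_j\triangleq\tau_{1-j}+1$, $j\ge1$. Their law $\mathbb P$ is that of the reversed chain. Its transitions $1\to1$ and $T\to T$ have probabilities $\pi_{00}$ and $\pi_{ss}$. Let $p_0>0$ be the minimum of $\mathbb P(g_1=T)$ and all its transition probabilities.

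**Definition 2.** Let $\kappa\ge1$ and $q>0$, and let $\ell,d$ be positive integers. A law $\mathbb Q$ on gap sequences is a *test law* with these parameters if the following hold.

(a) For some constant $c$ and all finite strings,
$$\mathbb Q(g_1,\dots,g_j)\le c\,\kappa^{2(g_1+\dots+g_j)}\,\mathbb P(g_1,\dots,g_j).$$

(b) Almost surely, no $\ell$ consecutive gaps equal $1$.

(c) Given $g_1,\dots,g_j$, $j\ge1$, each integer $t>g_1+\dots+g_j+d$ is missed by the partial sums with conditional probability at least $q$. Moreover, $\mathbb Q(g_1=\dots=g_{d+T+1}=T)\ge2q$.

**Lemma 1.** Suppose that $(\mathrm H_N)$ holds, that $\mathbb Q$ is a test law, and that $|\lambda_1|>\kappa$. Then there are a sequence $(v_t)_{t\ge0}$ with $\|v\|=1$ and integers $0=r_0<\dots<r_m=L\le T(N+\ell)$ such that:

(i) $\sum_tv_tz^t$ vanishes, with multiplicity, at every $\kappa/\lambda_i$ with $|\lambda_i|>\kappa$;

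(ii) $v_t=0$ on $[0,L]\setminus\{r_0,\dots,r_m\}$, and the differences $r_i-r_{i-1}$ dominate, term by term, a string of consecutive gaps of positive $\mathbb Q$-probability;

(iii) $\sum_{t\le L+d+T+1}|v_t|^2>q$.

*Proof.* Draw the gaps from $\mathbb Q$, together with an independent fair bit $\delta\in\{0,1\}$. Expectations in this proof refer to this law unless marked otherwise. Put $a_0=0$, and call $a_j=\delta+g_1+\dots+g_j$, $j\ge1$, the *nodes*. Let $\mathcal F_0$ be trivial, and let $\mathcal F_j$ be generated by $\delta,g_1,\dots,g_j$.

*Step 1: an interpolation identity.* Number the cycles before time $0$ backwards, with data $l_k,b_k,K_k,F_k$. Then $\Phi_k=F_1\cdots F_k$. With $S_k=\delta+\sum_{i\le k}(l_i+b_i)$,
$$\Phi_kA^{-S_k}-\Phi_{k-1}A^{-S_{k-1}}=\Phi_{k-1}A^{b_k}K_k\,C^{(l_k)}A^{-S_k}.$$
The rows of $C^{(l_k)}A^{-S_k}$ are $CA^{-t}$, where $t$ runs over the nodes in $(S_{k-1},S_k]$.

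Let $\mathcal X\subset\mathbb C^n$ be the spectral subspace of $A$ for the eigenvalues of modulus greater than $\kappa$. Fix a row vector $\xi$ that does not vanish on $\mathcal X$. Telescoping gives
$$\xi A^\delta\Phi_kA^{-S_k}=\xi+\sum_{1\le t\le S_k}u_t\,C(A/\kappa)^{-t}.\tag{2}$$
Here $u_t=0$ off the nodes. At a node of cycle $k$, $u_t$ is $\kappa^{-t}$ times the corresponding entry of $\xi A^\delta\Phi_{k-1}A^{b_k}K_k$.

The product $\Phi_k$ is determined by the gaps up to a stopping index at which their sum is at most $S_k+T(N+1)$. Hence (a) gives
$$\mathbb E\big[\kappa^{-2S_k}\|\Phi_k\|^2\big]\le c\,\kappa^{2T(N+1)}\,\mathbb E_{\mathbb P}\|\Phi_k\|^2,$$
which decays exponentially by (1). By (b), only finitely many gains occur. It follows that $\mathbb E\|u\|^2<\infty$, and that the left side of (2) tends to zero on $\mathcal X$. Thus, almost surely,
$$\sum_tu_t\,C(A/\kappa)^{-t}x=-\xi x\qquad(x\in\mathcal X).\tag{3}$$
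In particular, $\mathbb Eu\ne0$.

*Step 2: martingale differences.* Put $D_j=\mathbb E[u|\mathcal F_j]-\mathbb E[u|\mathcal F_{j-1}]$. By (3), $D_j$ annihilates the sequences $C(A/\kappa)^{-t}x$, $x\in\mathcal X$. By observability and a dimension count, these sequences fill the span of the $t^r(\kappa/\lambda)^t$, where $|\lambda|>\kappa$ and $r$ is less than the multiplicity of $\lambda$. So $D_j$ has property (i).

By (b), $u_{a_i}$ is $\mathcal F_{i+N+\ell}$-measurable. Consequently, for $t\le a_{j-1}$,
$$D_j(t)=0\quad\text{unless }t=a_i\text{ for some }i\ge j-N-\ell.\tag{4}$$

*Step 3: energy near the revealed nodes.* Fix $t\ge1$, and let $J$ be the first $j\ge0$ with $t\le a_j+d+T+1$. This is a bounded stopping time. We claim that, given $\mathcal F_J$, the integer $t$ is not a node with probability at least $q$.

If $J\ge1$, then $t>a_J+d$, because $a_J-a_{J-1}\le T+1$, and (c) applies. If $J=0$, use the event that the first $d+T+1$ gaps equal $T$ and $t-\delta$ is not a multiple of $T$.

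The Cauchy–Schwarz inequality now gives $|\mathbb E[u_t|\mathcal F_J]|^2\le(1-q)\mathbb E[|u_t|^2|\mathcal F_J]$. Therefore
$$\sum_{j\ge1}\mathbb E\big[\mathbf 1_{\{j>J\}}|D_j(t)|^2\big]=\mathbb E|u_t|^2-\mathbb E\big|\mathbb E[u_t|\mathcal F_J]\big|^2\ge q\,\mathbb E|u_t|^2.$$
Sum over $t$, and use $\mathbb E\|u\|^2=\|\mathbb Eu\|^2+\sum_j\mathbb E\|D_j\|^2$. Since $\mathbb Eu\neq0$,
$$\sum_j\mathbb E\sum_{t\le a_{j-1}+d+T+1}|D_j(t)|^2>q\sum_j\mathbb E\|D_j\|^2.$$
Hence, for some $j$ and with positive probability, more than a fraction $q$ of the energy of $D_j$ lies in $t\le a_{j-1}+d+T+1$. Take such a realization, shift it left by $a_{\max\{0,j-N-\ell\}}$, and normalize it. Let $L$ be the shifted position of $a_{j-1}$. By (4), the result has all the stated properties. $\square$

The next lemma uses the Beurling–Kahane theorem (see [14]): if a separated set $Z\subset\mathbb R$ has upper uniform density less than $\theta/\pi$, then there is $\Gamma$ such that
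$$\sum_{t\in Z}|c_t|^2\le\Gamma\int_{-\theta}^\theta\Big|\sum_{t\in Z}c_te^{ity}\Big|^2dy\tag{5}$$
for all finitely supported coefficients.

Call a set of integers *$\ell$-sparse* if any $\ell+1$ of its points span a distance of at least $\ell T-1$. For $\theta>\pi/(T-1/\ell)$, one constant $\Gamma$ serves for all finite $\ell$-sparse sets. To see this, place translates of these countably many sets side by side, $\ell T$ apart, and apply (5) to their union.

**Lemma 2.** Fix integers $T,\ell\ge2$ and $d'\ge0$, and numbers $0<w_-\le w_+$ and $\varepsilon,q>0$. Put $\nu=T-2/\ell$. The following holds for all sufficiently large $n$.

Let $w_1,\dots,w_k\in[w_-,w_+]$ with $k\le n$, and let $L$ be an integer with
$$0\le L\le\nu\Big(\sum_{i=1}^k\varphi(e^{\nu w_i})-\varepsilon n\Big).\tag{6}$$
Suppose that $\|v\|=1$, that the support of $v$ in $[0,L]$ is $\ell$-sparse, and that $V(w)=\sum_{t\ge0}v_te^{-tw}$ vanishes at the $w_i$ with multiplicity. Then $\sum_{t\le L+d'}|v_t|^2\le q$.

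*Proof.* The letters $c,\Gamma$ denote positive constants that depend only on the fixed data and may change from line to line. Fix $\theta$ with $\pi/(T-1/\ell)<\theta<\pi/\nu$, and put $m=\nu\varepsilon n/2$. By (6), $k\ge\varepsilon n$ and $L\le Tn$.

*Step 1: a Blaschke product.* With $b_i=e^{-\nu w_i}$, define
$$B(w)=\prod_i\frac{e^{-\nu w}-b_i}{1-b_ie^{-\nu w}},\qquad\beta(x)=\prod_i\frac{e^{-\nu x}+b_i}{1+b_ie^{-\nu x}}.$$
In the half-strip $\operatorname{Re}w>0$, $|\operatorname{Im}w|\le\pi/\nu$, the zeros of $B$ are exactly the $w_i$. For $w=x+iy$ with $x>0$, the modulus of each factor increases strictly with $|y|\in[0,\pi/\nu]$. Thus $|B(x+iy)|\le\beta(x)$, with equality at $|y|=\pi/\nu$.

We choose constants $0<x_1<x_2<x_3$ and $c_1>0$, independent of $n$, as follows.

- Near zero, $\log\beta(x)=-\nu x\sum_i\varphi(e^{\nu w_i})+O(nx^2)$. By (6), suitably small $x_2$ and $c_1$ give $\beta(x_2)\le e^{-(L+m)x_2-2c_1n}$.
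- Each factor of $B$ has modulus one on $\operatorname{Re}w=0$, and its log-modulus is uniformly Lipschitz on $0\le\operatorname{Re}w\le w_-/2$. So a small $x_1$ gives $|B|\ge e^{-c_1n}$ on $\operatorname{Re}w=x_1$.
- Since $|(\log\beta)'(x)|\le\Gamma ne^{-\nu x}$, a large $x_3$ makes $e^{-mx}/\beta(x)$ decreasing on $[x_3,\infty)$.

By strict monotonicity, compactness and $k\ge\varepsilon n$,
$$|B(x+iy)|\le e^{-cn}\beta(x)\qquad(x_1\le x\le x_3,\ |y|\le\theta).\tag{7}$$

*Step 2: smallness on a segment.* The function $M(x)=\max_y|V(x+iy)|$ is nonincreasing, and $M(x_1)\le\Gamma$. Hence
$$\Lambda\triangleq\sup_{x\ge x_1}e^{-mx}M(x)/\beta(x)$$
is attained at some $x^*\in[x_1,x_3]$.

The function $e^{-mw}V(w)/B(w)$ is holomorphic on $\operatorname{Re}w\ge x_1$, $|\operatorname{Im}w|\le\pi/\nu$, and tends to zero at infinity. By the maximum principle, on this set
$$|V(w)|\le\max\{\Lambda,M(x_1)e^{c_1n}\}\,e^{m\operatorname{Re}w}|B(w)|.$$
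If the maximum is $\Lambda$, then (7) gives $|V(x^*+iy)|\le e^{-cn}M(x^*)$ for $|y|\le\theta$. Otherwise, $|V(x_2+iy)|\le\Gamma e^{-c_1n}e^{-Lx_2}$ for $|y|\le\theta$.

Put $W(w)=e^{Lw}V(w)$. In both cases there is $x\in[x_1,x_3]$ such that
$$|W(x+iy)|\le\Gamma e^{-cn}(1+\Omega)\quad(|y|\le\theta),\qquad\Omega\triangleq\max_{y\in\mathbb R}|W(x+iy)|.\tag{8}$$

*Step 3: sparsity.* The tail $\sum_{t>L}v_te^{(L-t)w}$ of $W$ is bounded by $\Gamma$ on $\operatorname{Re}w\ge x_1/4$. Apply (5) to the remaining terms and use (8):
$$\Big(\sum_{t\le L}|v_t|^2e^{2(L-t)x}\Big)^{1/2}\le\Gamma(1+e^{-cn}\Omega).\tag{9}$$
Since $L\le Tn$, this gives $\Omega\le\Gamma\sqrt n(1+e^{-cn}\Omega)$. Hence $\Omega\le\Gamma\sqrt n$ for large $n$.

By (9), we now have $|W|\le\Gamma\sqrt n$ on the whole strip $x_1/4\le\operatorname{Re}w\le x$. By (8), $|W|\le\Gamma\sqrt n\,e^{-cn}$ on the boundary segment $\{x+iy:|y|\le\theta\}$. The harmonic measure of this segment, seen from $x_1/2+iy$ with $|y|\le\pi$, is bounded below by a positive constant, uniformly in $x\in[x_1,x_3]$.

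The two-constants theorem [15] and $2\pi i$-periodicity give $|W|\le\Gamma\sqrt n\,e^{-cn}$ on the line $\operatorname{Re}w=x_1/2$. By Parseval's identity,
$$\sum_{t\le L+d'}|v_t|^2\le e^{d'x_1}\sum_t|v_t|^2e^{(L-t)x_1}\le\Gamma ne^{-cn},$$
which is at most $q$ for large $n$. $\square$

For $w_1,\dots,w_n>0$, let $\mathcal E$ be the real span of the functions $t^re^{-w_it}$, where $r$ is less than the multiplicity of $w_i$. By Rolle's theorem, a nonzero element of $\mathcal E$ has at most $n-1$ real zeros, counted with multiplicity. Consequently, values at any $n$ distinct points can be prescribed.

**Lemma 3.** Let $N\le n-1$, $0<\varepsilon<1$ and $\Delta'=\sum_i\varphi(e^{Tw_i})$. Suppose that $f\in\mathcal E$ vanishes at points $y_1>\dots>y_N$ with $-jT\le y_j<0$. Then
$$f(0)^2\le2\exp\Big(-\frac{\varepsilon^2}{2}\Big(N+1-\frac{\Delta'}{1-\varepsilon}\Big)\Big)\sum_{k\ge0}f(kT)^2.$$

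*Proof.* We may assume $f(0)=1$.

*Step 1: reduction to $y_j=-jT$.* We use a zero-counting comparison of the kind standard for Chebyshev systems [16]. Let $f$ minimize $\sum_{k\ge1}f(kT)^2$ subject to $f(0)=1$ and $f(y_j)=0$.

Then $f$ has $n-1-N$ sign changes in $(0,\infty)$. Suppose it had fewer. Choose a nonzero $h\in\mathcal E$ with exactly $n-1$ distinct zeros: these sign changes, the point $0$, the $y_j$, and, if needed, further negative points. All zeros of $h$ are simple, so $fh$ has constant sign on $(0,\infty)$. Hence $\sum_{k\ge1}f(kT)h(kT)\ne0$, which contradicts minimality.

Thus $f$ has $n-1$ simple zeros. Move one negative zero $y$ to an unoccupied point $y'<y$. Let $\tilde f\in\mathcal E$ have the new zeros and satisfy $\tilde f(0)=1$.

The ratio $\tilde f/f$ extends to a positive continuous function on $(y,\infty)$ that tends to $+\infty$ at $y$. It is injective, since a repeated value $c$ would give $\tilde f-cf$ at least $n$ zeros counted with multiplicity. So the ratio decreases, and $|\tilde f|\le|f|$ on $[0,\infty)$.

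Moving $y_N,\dots,y_1$ in turn to $-NT,\dots,-T$ therefore does not increase the minimum. It suffices to treat these zeros.

*Step 2: equally spaced zeros.* Put $b_i=e^{-Tw_i}$ and $\chi(z)=\prod_i(1-b_iz)$. The generating function of $f((k-N)T)$, $k\ge0$, is a polynomial of degree less than $n$ divided by $\chi$. Its first $N$ coefficients vanish. Hence
$$G(z)\triangleq\sum_{k\ge0}f(kT)z^k=\frac{\prod_{j=1}^{n-1-N}(1-\alpha_jz)}{\chi(z)}$$
for some complex numbers $\alpha_j$, possibly zero.

Put $r=1-\varepsilon$, $c_0=\varepsilon^2/4$ and $\psi(z)=(1+r)z/(1+rz)$. On the unit circle $z=e^{i\vartheta}$, define
$$d\omega=\big(1+2c_0\operatorname{Re}(z\psi'(z))\big)\frac{d\vartheta}{2\pi}.$$
Since $|\psi'|\le2/\varepsilon^2$ there, $\omega$ is a probability measure with density at most $2$. Expanding the logarithm gives
$$\int\log|1-\alpha z|\,d\omega=-c_0\operatorname{Re}\psi(\alpha)\qquad(|\alpha|\le1).$$
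As $\operatorname{Re}\psi\le1$ on the closed disc, this integral is at least $-c_0$. The same lower bound holds for $|\alpha|>1$, because $|1-\alpha z|=|\alpha|\,|1-z/\bar\alpha|$ on the circle. Moreover,
$$\sum_i\psi(b_i)=n-\sum_i\frac{1-b_i}{1+rb_i}\ge n-\frac{\Delta'}{r}.$$
Together these give $\int\log|G|\,d\omega\ge c_0(N+1-\Delta'/r)$. On the other hand, Jensen's inequality and Parseval's identity give $\int\log|G|^2d\omega\le\log\big(2\sum_kf(kT)^2\big)$. The lemma follows. $\square$

### 3.2 Proofs of the Theorems

*Proof of Theorem 1.* Fix $k$, and put
$$\ell=1+\Big\lceil\frac{\log(k+1)}{\log(1/\pi_{00})}\Big\rceil,\qquad\kappa^2=\frac1{1-\pi_{00}^{\ell-1}}\le1+\frac1k.$$
We construct a test law. Draw $g_1$ as under $\mathbb P$. The later gaps split into blocks, each consisting of a possibly empty string of ones followed by a gap of at least two. Draw each block from its conditional $\mathbb P$-law, further conditioned on containing fewer than $\ell$ ones. Each conditioning event has probability at least $\kappa^{-2}$, so (a) and (b) hold.

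For (c), take $d=T$ and let $t>g_1+\dots+g_j+T$. The first partial sum $a\ge t-2T$ of index at least $j$ satisfies $T<t-a\le2T$. If $t-a<2T$, the continuation $T,T$ skips $t$. If $t-a=2T$, the continuation $T,T-1,T$ skips it. The conditioning does not lower the probability of either continuation, so each has probability at least $p_0^3$. Thus (c) holds with $q=p_0^{2T+1}/2$, independently of $\ell$.

Put $\Delta_\kappa=\sum_{i=1}^n\varphi(|\lambda_i|/\kappa)$. If $\Delta_\kappa>0$, take $v$ from Lemma 1. Its generating function is the product of a unit vector of $H^2$ and the Blaschke product $B$ with zeros $\kappa/\lambda_i$, $|\lambda_i|>\kappa$. On $|z|=\frac12$, a Blaschke factor whose zero has modulus $b$ is bounded by
$$\frac{1+2b}{2+b}\le\exp\Big(-\frac12\cdot\frac{1-b}{1+b}\Big).$$
Therefore
$$q\,4^{-(L+2T+1)}\le\sum_t|v_t|^24^{-t}\le\max_{|z|=1/2}|B(z)|^2\le e^{-\Delta_\kappa}.$$
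It follows that
$$\Delta_\kappa\le\big(T(N+\ell)+2T+1\big)\log4+\log(1/q),$$
and this is also true when $\Delta_\kappa=0$. Finally,
$$\sum_{i\le k}\varphi(|\lambda_i|)\le\Delta_\kappa+\frac k2\log\kappa\le\Delta_\kappa+\frac14.$$
Since $\log4<2$ and $\ell=O(\log(k+1))$, the theorem follows. $\square$

*Proof of Theorem 2.* **(i)** Let $N$ be the stated minimum, and put $\eta=1/(nT)$ and $\kappa=e^\eta$. Real powers of $A$ are defined because its spectrum is positive. By observability, the map
$$x\mapsto f_x(t)\triangleq C(\kappa A)^{-t}x$$
is a bijection from $\mathbb R^n$ onto the space $\mathcal E$ with $w_i=\log(\kappa\lambda_i)$. Define a norm by $|x|_*^2=\int_0^\infty f_x(t)^2dt$.

We claim that, for all $g_1,\dots,g_N\in\{1,\dots,T\}$,
$$CA^{g_1+\dots+g_j}x=0\ \ (0\le j\le N)\quad\Longrightarrow\quad|A^{g_1}x|_*^2\le\mu|x|_*^2,\tag{10}$$
where $\mu=e^{-2\eta}/(1-\eta)<1$.

If $N=n-1$, the hypothesis forces $x=0$, and there is nothing to prove. Otherwise, $\Delta'\le\Delta+\frac12$, so the factor in Lemma 3 is at most $\eta$. For $t\in(-g_1,0]$, that lemma applies to $f_x(t+\cdot)$ and gives
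$$f_x(t)^2\le\eta\sum_{k\ge0}f_x(t+kT)^2.$$
Integrating over $t$ and using $g_1\le T$, we obtain $\int_{-g_1}^0f_x^2\le\eta\int_{-g_1}^\infty f_x^2$. Hence
$$|A^{g_1}x|_*^2=\kappa^{-2g_1}\int_{-g_1}^\infty f_x^2\le\mu|x|_*^2,$$
which proves (10).

We now define the gains. At the reception time $t_j$, put
$$|x|_j=|A^{t_{j-N}-t_j}x|_*,\qquad\mathcal K_j=\{x:CA^{t_i-t_j}x=0\text{ for }j-N\le i<j\}.$$
Let $k_j$ be the element of $\mathcal K_j$ of least $|\cdot|_j$-norm with $Ck_j=1$. It exists because $N+1\le n$, and it depends only on $\tau_{j-N+1},\dots,\tau_j$. Consider the error recursion
$$e_j^+=(I-k_jC)e_j,\qquad e_{j+1}=A^{\tau_{j+1}+1}e_j^+.$$

Each update sets the present output of the error to zero and leaves its back-propagated outputs at the previous $N$ reception times unchanged. So after $N$ receptions we always have $e_j\in\mathcal K_j$. From then on, $e_j^+$ is the $|\cdot|_j$-orthogonal projection of $e_j$ onto $\mathcal K_j\cap\ker C$. Applying (10) to $x=A^{t_{j-N}-t_j}e_j^+$ gives
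$$|e_{j+1}|_{j+1}^2\le\mu|e_j^+|_j^2\le\mu|e_j|_j^2.$$
Only finitely many norms and gains occur. The error therefore decays exponentially, uniformly over all loss patterns.

Over a run of $l$ receptions, the product of the matrices $A(I-k_jC)$ agrees with $A^l$ on $\ker C^{(l)}$. It thus has the form $A^l+K^{(l)}_\sigma C^{(l)}$, with a gain determined by $\sigma$ and $l$. Replacing this product by zero for $l\ge n$ preserves the bound on $\|\Phi_k\|$. By (1), $(\mathrm H_N)$ holds.

**(ii)** Fix $\ell\ge2$ and define $\mathbb Q$ as follows. If $\ell$ does not divide $j$, then $g_j=T$. If $\ell$ divides $j$, an independent fair coin chooses $g_j\in\{T-1,T\}$. Property (b) is clear.

A possible initial string of length $j$ has sum at least $j(T-1/\ell)$ and $\mathbb P$-probability at least $p_0\,\pi_{ss}^{\,j}\,p_0^{2j/\ell}$. So (a) holds with $\kappa$ defined by
$$\kappa^{2(T-1/\ell)}=\pi_{ss}^{-1}p_0^{-2/\ell}.$$

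For (c), take $d=(\ell+1)T$. The first partial sum $a\ge t-d$ satisfies $\ell T<t-a\le(\ell+1)T$. If $t-a<(\ell+1)T$, then $\ell+1$ further gaps equal to $T$ skip $t$. If $t-a=(\ell+1)T$, let the one coin among the next $\ell$ gaps choose $T-1$, and let the following two gaps equal $T$. This also skips $t$. Each continuation prescribes at most two coins. Hence (c) holds with some $q=q(T,\ell)>0$.

Put $\nu=T-2/\ell$, and keep the eigenvalues with $w_i=\log(\lambda_i/\kappa)\ge\varepsilon/T$. Each discarded eigenvalue has $\varphi(e^{\nu w_i})\le\varepsilon/2$.

Suppose that $(\mathrm H_N)$ holds and that some eigenvalue is kept. Lemma 1 gives a sequence $v$ whose support in $[0,L]$ is $\ell$-sparse and which violates the conclusion of Lemma 2 with $d'=d+T+1$. For large $n$, the upper bound in (6) must therefore fail. Since $L\le T(N+\ell)$,
$$N\ge\frac\nu T\sum_{i=1}^n\varphi\big((\lambda_i/\kappa)^\nu\big)-2\varepsilon n-\ell.$$
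This inequality is trivial if no eigenvalue is kept.

As $\ell\to\infty$, the function $\frac\nu T\varphi((\lambda/\kappa)^\nu)$ tends to $\varphi(\sqrt{\pi_{ss}}\lambda^T)$, uniformly on $[1,\bar\lambda]$. Fix $\ell$ so that the difference is at most $\varepsilon$, and then take $n\ge\ell/\varepsilon$. This proves (ii) with $4\varepsilon$ in place of $\varepsilon$, which suffices.

**(iii)** The sum in (ii) is at least $\Delta-\frac n4\log(1/\pi_{ss})$. Choose a positive $\Pi$ with $\pi_{ss}$ close to one, and combine (i) and (ii). $\square$

## 4 Comparison with [6]

### 4.1 Instability Certified without Memory

Let $r_n(\Pi)$ be the supremum of $\min_i|\lambda_i|$ over the single-output plants of order $n$ that satisfy the condition of [6].

**Proposition 1.** Let $\Pi$ be positive and $p=\min_{i,j}\pi_{ij}$. For all sufficiently large $n$,
$$1+\frac p{2n}\le r_n(\Pi)\le1+\frac{4c_\Pi\log(n+1)}n.$$

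*Proof.* The upper bound follows from Theorem 1 with $N=0$ and $k=n$.

For the lower bound, let $n\ge T$, let $A$ be $r$ times a cyclic permutation matrix, and let $C=[1,0,\dots,0]$. Use the error map $A(I-C'C)$ at every reception. Over $S$ time steps, the product of the error maps has norm $r^S$ if some residue class modulo $n$ contains no reception. Otherwise the product is zero.

Given the history up to any reception before time $t$, the time $t$ is a reception with probability at least $p$. Also, a reception always occurs in $[t,t+n-1]$. So $m$ successive members of one class are all lost with probability at most $(1-p)^m$. Hence
$$\mathbb E\|\Phi_k\|^2\le\sum_{S\ge k}n\,r^{2S}(1-p)^{S/n-1}.$$
This decays exponentially whenever $r^{2n}(1-p)<1$, which includes $r=1+p/(2n)$. $\square$

By contrast, Theorem 2(i) shows that the filter itself is peak-covariance stable for every spectrum in $[1,\infty)$.

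**Example 1.** Take $s=2$, as in the main example of [6]. Let $A$ be the upper Jordan block of order $n$ with eigenvalue $1.3$, and let $C=[1,0,\dots,0]$.

The filter is stable on every channel. On each fixed positive channel, however, Theorem 1 gives $N^\star\ge n/46-O(\log n)$. So the condition of [6] fails for all large $n$, and the first successful LMI of Section 2.3 has exponentially many Lyapunov matrices. On the worst channel, Theorem 2 gives
$$\frac{N^\star}{n}\longrightarrow\frac{1.3^3-1}{1.3^3+1}\approx0.374.$$

### 4.2 Role of the Assumptions

Neither positivity of $\Pi$ nor the restriction to one output can simply be dropped from Theorem 1.

**Example 2.** Let $s=2$ and
$$\Pi=\begin{bmatrix}0&1&0\\ 1/2&0&1/2\\ 1/2&0&1/2\end{bmatrix}.$$
This chain is ergodic, but every cycle has length three, so one slot in three is guaranteed. If $(A^3,C)$ is observable, choose $K$ such that $A^3+KC$ is nilpotent. The gains $K^{(1)}=A^{-2}K$ and $K^{(2)}=[A^{-1}K,\ 0]$ give this same matrix in every cycle. Thus $(\mathrm H_0)$ holds however unstable $A$ is.

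**Example 3.** Let $s=1$, let $(A,c)$ be observable, and let $C$ have the two rows $c$ and $cA$. Choose $k$ such that $A+kc$ is nilpotent. The rows of $C^{(l)}$ include $c,\dots,cA^l$, so the gains can be chosen to give the cycle matrices $(A+kc)^{l+1}$. The condition of [6] again holds however unstable $A$ is.

## 5 Conclusion

For single-output plants on a positive channel, the condition of [6] can hold only if the $k$th largest eigenvalue modulus is $1+O(\log k/k)$ for large $k$. Giving the gains memory relaxes this limit at no more than a linear rate. For real spectra in a fixed interval $[1,\bar\lambda]$, the memory needed on the worst channel is $\sum_i(\lambda_i^{s+1}-1)/(\lambda_i^{s+1}+1)+o(n)$.

We have not determined whether the logarithm in Theorem 1 is necessary. The exact leading term for one fixed channel, or for a complex spectrum, also remains open.

## References

[1] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automat. Control*, 49(9), 2004.

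[2] M. Huang and S. Dey, "Stability of Kalman filtering with Markovian packet losses," *Automatica*, 43, 2007.

[3] E. R. Rohr, D. Marelli and M. Fu, "Kalman filtering with intermittent observations: On the boundedness of the expected error covariance," *IEEE Trans. Automat. Control*, 59(10), 2014.

[4] R. M. Jungers, A. Kundu and W. P. M. H. Heemels, "Observability and controllability analysis of linear systems subject to data losses," arXiv:1609.05840.

[5] N. Xiao, L. Xie and M. Fu, "Kalman filtering over unreliable communication networks with bounded Markovian packet dropouts," *Int. J. Robust Nonlinear Control*, 19(16), 2009.

[6] J. Wu, L. Shi, L. Xie and K. H. Johansson, "An improved stability condition for Kalman filtering with bounded Markovian packet losses," *Automatica*, 62, 2015. Statement numbers refer to arXiv:1501.05469.

[7] S. C. Smith and P. Seiler, "Estimation with lossy measurements: Jump estimators for jump systems," *IEEE Trans. Automat. Control*, 48(12), 2003.

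[8] D. Dolz, D. E. Quevedo, I. Peñarrocha and R. Sanchis, "Performance vs complexity trade-offs for Markovian networked jump estimators," arXiv:1403.5151.

[9] J. Xu, G. Gu, V. Gupta and Y. Tang, "Optimal stationary state estimation over multiple Markovian packet drop channels," arXiv:2103.03689.

[10] J.-W. Lee and P. P. Khargonekar, "Detectability and stabilizability of discrete-time switched linear systems," *IEEE Trans. Automat. Control*, 54(3), 2009.

[11] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, 54(3), 2005.

[12] G. Ramnarayan, G. Ranade and A. Sahai, "Side-information in control and estimation," *Proc. IEEE Int. Symp. Information Theory*, 2014.

[13] O. L. V. Costa, M. D. Fragoso and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*, Springer, 2005.

[14] A. Olevskii and A. Ulanovskii, *Functions with Disconnected Spectrum: Sampling, Interpolation, Translates*, American Mathematical Society, 2016.

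[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
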